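# Spectral and $L^2$ Stability of a Heat-Exchanger Observer: A Short Proof by Compactness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a boundary observer for a counter-flow heat exchanger with constant positive coefficients, in which the cold outlet temperature is injected through a distributed gain. Belhadjoudja, Maghenem and Witrant showed that the error operator has the spectral mapping property, so that spectral stability and $L^2$ exponential stability coincide. We give a simpler proof, valid for every square-integrable gain. An energy inequality and two integrations along characteristics bound the error pointwise, after a finite time, by its initial $L^2$ norm. The semigroup is then compact, and the question becomes finite-dimensional. The argument also corrects a borderline case of their theorem. The error obeys a bound proportional to $e^{-\lambda_o t}$ if and only if the spectrum lies in $\{\operatorname{Re}\lambda\le-\lambda_o\}$ and the eigenvalues on the boundary line are algebraically simple. An example shows that the second condition, missing from the original statement, cannot be dropped. Their pole-placement observer is unaffected, and we prove its convergence as well.

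## I. Introduction

In a counter-flow heat exchanger, two fluids travel in opposite directions and exchange heat through a wall. Sensors usually sit at the ends of the device, so the internal temperatures must be reconstructed from a model, here a pair of coupled transport equations.

Boundary observers for such systems have been built with Lyapunov functionals [2] and by backstepping [3]. Belhadjoudja, Maghenem and Witrant [1] proposed instead to move finitely many eigenvalues, as Dus, Ferrante and Prieur [4] had done for state feedback. One must then know that the spectrum determines the decay rate, which can fail for hyperbolic equations [5]. Without output injection, this follows from Lichtner's spectral mapping theorem [6]. The main theorem of [1] treats the injection term, which is unbounded on $L^2$. Its proof uses the Gearhart–Prüss criterion [7], [8]. It rewrites the resolvent equation as a real differential system, removes the rapidly rotating terms, and estimates the solution uniformly in the frequency. (We refer to the sketch printed in [1], and have not consulted the separate note containing its details.)

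The present proof needs neither that criterion nor any high-frequency estimate. It shows that the error semigroup maps $L^2$ into $L^\infty$ after the sum of the two transit times, and is therefore compact at that time. The Riesz theory of compact operators then reduces every assertion to one about a matrix. We obtain the spectral mapping property for $L^2$ gains, together with matching upper and lower bounds on the semigroup when the spectrum is nonempty. These bounds show that [1, Theorem 1] is false as literally stated when a multiple eigenvalue lies on the boundary line. We prove the exact equivalence that replaces it.

The ingredients have a history. Compactness produced by couplings between distinct velocities goes back to Neves, Ribeiro and Lopes [9]. Kmit and Lyul'ko [10] proved a smoothing theorem that covers the case of zero gain. Kmit [11] obtained pointwise bounds from $L^2$ data by substituting the characteristic formula into itself and changing variables, and we use the same device. The equations in [10], [11] contain no injected boundary trace. We add the observation that the energy inequality controls this trace in $L^2$, which is all the device requires. The passage from a pointwise bound to compactness is a classical Bessel argument (compare [12, Theorem 5.2]), and the resulting spectral splitting is standard [13, Section V.3]. Both are proved below, and no result of [1] is used.

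Section II sets up the error system. Section III states the results, Section IV gives the borderline example, and Section V concludes. The remaining proofs are given in full in the Appendix.

*Notations.* We write $\mathcal H:=L^2([0,1];\mathbb C^2)$ and $\mathcal H^1:=H^1([0,1];\mathbb C^2)$. The inner product $\langle\cdot,\cdot\rangle$ of $\mathcal H$ is linear in its first argument, and $\|\cdot\|$ denotes both the norm of $\mathcal H$ and the induced operator norm. The spectral norm of a matrix is $|\cdot|_2$, and $\sigma(\cdot)$ denotes the spectrum. The algebraic multiplicity of an eigenvalue is the dimension of its generalized eigenspace, and the eigenvalue is *simple* if this dimension is one.

## II. Problem Formulation

### A. System Description

Fix constants $u_1,u_2,c_1,c_2>0$ and set

$$U:=\begin{bmatrix}-u_1&0\\0&u_2\end{bmatrix},\qquad M:=\begin{bmatrix}-c_1&c_1\\c_2&-c_2\end{bmatrix}.$$

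The temperatures $T=[T^h\ T^c]^\top$ satisfy $\partial_tT=U\partial_xT+MT$ for $x\in(0,1)$. The inlet values $T^h(0,t)$ and $T^c(1,t)$ are known, and $T^c(0,t)$ is measured. The observer of [1] has the same inlet values and obeys

$$\partial_t\hat T=U\partial_x\hat T+M\hat T+\kappa(x)\big(T^c(0,t)-\hat T^c(0,t)\big),$$

with a complex-valued gain $\kappa=[\kappa^h\ \kappa^c]^\top$. Define

$$D:=\{z\in\mathcal H^1:z^h(0)=z^c(1)=0\},\qquad \mathcal Az:=Uz'+Mz,\qquad \mathcal Cz:=z^c(0).$$

The error $z:=T-\hat T$ then solves

$$\dot z=\mathcal Bz,\qquad z(0)=z_o\in D,\qquad\text{where }\ \mathcal B:=\mathcal A-\kappa\mathcal C,\quad D(\mathcal B):=D. \tag{1}$$

A *classical solution* is a $D$-valued solution in $C^1(\mathbb R_{>0};\mathcal H)\cap C(\mathbb R_{\ge0};\mathcal H^1)$.

### B. Objective

Given $\lambda_o>0$, we want to decide from $\sigma(\mathcal B)$ whether the following holds.

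**Property 1.** There is $M_{\lambda_o}\ge1$ such that, for every real-valued $z_o\in D$,

$$\|z(t)\|\le M_{\lambda_o}e^{-\lambda_ot}\|z_o\|\qquad\forall t\ge0.$$

## III. Main Results

### A. Spectral Stability vs $L^2$ Stability

We begin with well-posedness, keeping track of the output in the energy estimate. The proof is in Appendix B.

**Lemma 1.** *Let $\kappa\in\mathcal H$ and $\omega:=|M|_2+\|\kappa\|^2/u_2$.*

1. *$\mathcal B$ generates a strongly continuous semigroup $S(t)$ on $\mathcal H$. For $z_o\in D$, the function $z(t)=S(t)z_o$ is the unique classical solution of (1), and*
$$\|z(t)\|^2+\frac{u_2}{2}\int_0^t|\mathcal Cz(s)|^2\,ds\le e^{2\omega t}\|z_o\|^2. \tag{2}$$
2. *Every eigenfunction $v$ of $\mathcal B$ has $\mathcal Cv\ne0$. In particular, every eigenspace is one-dimensional.*

The next lemma, proved in Appendix C, is the key step.

**Lemma 2.** *Let $\kappa\in\mathcal H$ and $\tau:=1/u_1+1/u_2$. There is $L>0$ such that every classical solution of (1) satisfies*

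$$|z^h(x,\tau)|\le L\|z_o\|,\qquad |z^c(x,\tau)|\le L\|z_o\|\qquad\forall x\in[0,1]. \tag{3}$$

*Consequently, $S(\tau)$ is Hilbert–Schmidt, hence compact.*

The main theorem follows from this compactness; see Appendix D.

**Theorem 1.** *Let $\kappa\in\mathcal H$ and $\lambda_o>0$.*

1. *Each half-plane $\{\operatorname{Re}\lambda\ge a\}$ contains finitely many points of $\sigma(\mathcal B)$, all eigenvalues of finite algebraic multiplicity. For every $t>0$, the spectral mapping property holds:*
$$\sigma(S(t))\setminus\{0\}=e^{t\sigma(\mathcal B)}=\overline{e^{t\sigma(\mathcal B)}}\setminus\{0\}. \tag{4}$$
2. *Suppose $\sigma(\mathcal B)\neq\emptyset$. Let $\alpha:=\max\operatorname{Re}\sigma(\mathcal B)$, and let $m$ be the largest algebraic multiplicity of an eigenvalue with real part $\alpha$. Then, for some $N\ge1$,*
$$N^{-1}(1+t)^{m-1}e^{\alpha t}\le\|S(t)\|\le N(1+t)^{m-1}e^{\alpha t}\qquad\forall t\ge0. \tag{5}$$
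*If $\sigma(\mathcal B)=\emptyset$, then $\|S(t)\|$ decays faster than every exponential.*
3. *Property 1 holds if and only if*
$$\sigma(\mathcal B)\subset(-\infty,-\lambda_o]+i\mathbb R \tag{6}$$
*and every eigenvalue with real part $-\lambda_o$ is simple.*
4. *Inclusion (6) alone is equivalent to Property 1 holding at every rate in $(0,\lambda_o)$. The origin is exponentially stable in $\mathcal H$ if and only if $\sigma(\mathcal B)$ lies in the open left half-plane.*

**Remark 1.** For $\kappa\in\mathcal H^1$ and $\sigma(\mathcal B)\ne\emptyset$, [1, Theorem 1] asserts that Property 1 is equivalent to (6) alone. Item 3 proves the necessity of (6) in all cases, and its sufficiency in every case where it is true. The exceptional case does occur, as Section IV shows. The spectral mapping property claimed in [1] is correct. However, it only determines the spectral radius of $S(t)$, which does not detect the factor $(1+t)^{m-1}$ in (5).

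### B. Design of the Gain $\kappa$ and Observer Analysis

We now recover the design of [1]. Let $\mathcal V\subset D$ be the sum of the generalized eigenspaces of $\mathcal A$ for the eigenvalues with $\operatorname{Re}\lambda\ge-\lambda_o$. By Theorem 1 with zero gain, $q:=\dim\mathcal V$ is finite. If $q=0$, the gain $\kappa=0$ already gives Property 1. Otherwise, take an orthonormal basis $w_1,\dots,w_q$ of $\mathcal V$ and a column $\mathsf K\in\mathbb C^q$, and set

$$\mathsf A_{kj}:=\langle(\mathcal A+\lambda_o)w_j,w_k\rangle,\qquad \mathsf C:=[\mathcal Cw_1\ \cdots\ \mathcal Cw_q],\qquad \kappa:=\sum_{j=1}^q\mathsf K_jw_j\in\mathcal H^1. \tag{7}$$

The following result is proved in Appendix E.

**Theorem 2.** *Let $\lambda_o>0$ and $q\ge1$. The pair $(\mathsf A,\mathsf C)$ is observable. For every $\mathsf K$, the gain (7) satisfies*

$$\lambda\in\sigma(\mathcal B)\iff\lambda+\lambda_o\in\sigma(\mathsf A-\mathsf K\mathsf C)\qquad\text{whenever }\operatorname{Re}\lambda\ge-\lambda_o. \tag{8}$$

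*In particular, $\mathsf K$ can be chosen to make $\mathsf A-\mathsf K\mathsf C$ Hurwitz, and every such choice gives Property 1.*

**Remark 2.** This is [1, Theorem 2], without the assumption that the spectrum is nonempty. The argument in [1] takes the orthogonal projection onto $\mathcal V$ to commute with $\mathcal A$, which does not follow from the invariance of $\mathcal V$. Appendix E uses the Riesz projection instead.

## IV. A Borderline Example

**Proposition 1.** *Let $u_1=u_2=1$ and $c_1=c_2=\lambda_o=3\pi/2$. There is $\kappa\in\mathcal H^1$ such that $\sigma(\mathcal B)$ is nonempty and satisfies (6), but Property 1 fails.*

*Proof.* Put $c:=3\pi/2$. Suppose that $k>0$ and $\epsilon\in\{-1,1\}$ satisfy $k=\epsilon c\sin k$. The addition formula for the sine gives

$$\mathcal Av=-c(1+\epsilon\cos k)\,v,\qquad v(x):=\begin{bmatrix}\sin(kx)\\ \epsilon\sin(k(1-x))\end{bmatrix}\in D.$$

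The choice $\epsilon=-1$, $k=3\pi/2$ yields the eigenvalue $-c$. For $\epsilon=1$, the function $c\sin k-k$ changes sign on $(\pi/2,\pi)$, and a zero in that interval yields an eigenvalue larger than $-c$. Hence $q\ge2$.

By observability, we can choose $\mathsf K$ so that $\mathsf A-\mathsf K\mathsf C$ is nilpotent. Define $\kappa$ by (7). By (8), the only point of $\sigma(\mathcal B)$ with real part at least $-\lambda_o$ is $-\lambda_o$ itself. So the spectrum is nonempty and (6) holds.

The space $\mathcal V$ is invariant under $\mathcal B$, and $\mathcal B+\lambda_o$ acts on it by the nilpotent matrix $\mathsf A-\mathsf K\mathsf C$. Thus $-\lambda_o$ has algebraic multiplicity at least $q\ge2$, and Property 1 fails by item 3 of Theorem 1. ∎

## V. Conclusion and Research Perspectives

For the constant-coefficient exchanger with any $L^2$ gain, one pointwise estimate shows that the spectrum and its multiplicities determine the decay of the observation error. The estimate relies on the two velocities being different and on the absence of boundary reflections. Networks with recirculation, and time-varying flow rates, are not covered. A quantitative bound on the overshoot $M_{\lambda_o}$ would also require further work.

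## Appendix

### A. Useful Results

Besides elementary semigroup theory, we use three textbook facts.

**Lumer–Phillips** [14, Chapter 1, Theorem 4.3]. Let $\mathcal B$ be densely defined on a Hilbert space, with $\operatorname{Re}\langle\mathcal Bz,z\rangle\le\omega\|z\|^2$ on its domain. If $\lambda-\mathcal B$ is onto for some $\lambda>\omega$, then $\mathcal B$ generates a strongly continuous semigroup. In particular, $\mathcal B$ is closed.

**Riesz projection** [15, Chapter VII]. Let $\mathcal K$ be a compact operator on $\mathcal H$ and let $r>0$. There is a bounded finite-rank projection $\Pi$ that commutes with every bounded operator commuting with $\mathcal K$, and has the following properties. On $\operatorname{Ran}\Pi$, all eigenvalues of $\mathcal K$ have modulus at least $r$. On $\operatorname{Ker}\Pi$, the spectral radius of $\mathcal K$ is less than $r$.

**Hautus test and pole placement** [16]. A matrix pair $(\mathsf A,\mathsf C)$ is observable if and only if $\mathsf C$ annihilates no eigenvector of $\mathsf A$. In that case, $\mathsf K$ can be chosen so that $\mathsf A-\mathsf K\mathsf C$ has any prescribed monic characteristic polynomial of the appropriate degree.

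### B. Proof of Lemma 1

For $z\in D$, integration by parts and Young's inequality give

$$\begin{aligned}2\operatorname{Re}\langle\mathcal Bz,z\rangle&=-u_1|z^h(1)|^2-u_2|\mathcal Cz|^2+2\operatorname{Re}\langle Mz-\kappa\mathcal Cz,z\rangle\\&\le2\omega\|z\|^2-\frac{u_2}{2}|\mathcal Cz|^2.\end{aligned}\tag{9}$$

Fix $\lambda>\omega$ and $g\in\mathcal H$. Let $\phi,\psi\in\mathcal H^1$ solve the linear initial-value problems

$$U\phi'=(\lambda-M)\phi+\kappa,\quad\phi(0)=[0\ \ 1]^\top,\qquad\quad U\psi'=(\lambda-M)\psi-g,\quad\psi(0)=0.$$

If $\phi^c(1)=0$, then $\phi\in D$ and $\mathcal B\phi=\lambda\phi$, contradicting (9). We may therefore set $z:=\psi-\big(\psi^c(1)/\phi^c(1)\big)\phi$. This function belongs to $D$ and satisfies $(\lambda-\mathcal B)z=g$. Since $D$ is dense, the Lumer–Phillips theorem applies.

The space $D$ is complete for both the $\mathcal H^1$ norm and the graph norm of $\mathcal B$. The former dominates the latter, so the two are equivalent. Hence $S(t)z_o$ is a classical solution when $z_o\in D$. For any classical solution, (9) shows that the left-hand side $E(t)$ of (2) satisfies $\dot E\le2\omega E$. This gives (2) and uniqueness.

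Finally, if $\mathcal Bv=\mu v$ and $\mathcal Cv=0$, then $Uv'=(\mu-M)v$ and $v(0)=0$, so $v=0$. Thus the scalar functional $\mathcal C$ is injective on each eigenspace. ∎

### C. Proof of Lemma 2

Let $z$ be a classical solution; it is continuous in $(x,t)$. Put $Q:=(0,1)\times(0,\tau)$ and

$$\eta(t):=z^c(0,t),\qquad f^h:=c_1z^c-\kappa^h\eta,\qquad f^c:=c_2z^h-\kappa^c\eta.$$

By (2) and the Cauchy–Schwarz inequality, there is $L_0$, independent of $z_o$, such that

$$\|\eta\|_{L^2(0,\tau)}+\|f^h\|_{L^1(Q)}+\|f^c\|_{L^1(Q)}\le L_0\|z_o\|. \tag{10}$$

The error equations read $(\partial_t+u_1\partial_x+c_1)z^h=f^h$ and $(\partial_t-u_2\partial_x+c_2)z^c=f^c$, with zero inlet values. Integrating along characteristics back to the inlets gives

$$z^h(x,t)=\int_0^{x/u_1}e^{-c_1s}f^h(x-u_1s,\,t-s)\,ds,\qquad t\ge1/u_1, \tag{11}$$

$$z^c(x,t)=\int_0^{(1-x)/u_2}e^{-c_2r}f^c(x+u_2r,\,t-r)\,dr,\qquad t\ge1/u_2. \tag{12}$$

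These are Duhamel's formulas for the two damped shift semigroups, so for each such $t$ they hold for almost every $x$. They hold for every $x$ because both sides are continuous in $x$. For the right-hand sides, take the spatial argument of $f^h$ or $f^c$ as the integration variable and use dominated convergence.

Take $t=\tau$ in (11). Since $\tau-s\ge1/u_2$, we can substitute (12) for the term $z^c$ in $f^h$. Bounding the exponentials by one,

$$\begin{aligned}|z^h(x,\tau)|\le{}&c_1\int_0^{x/u_1}\!\!\int_0^{(1-x+u_1s)/u_2}|f^c(x-u_1s+u_2r,\,\tau-s-r)|\,dr\,ds\\&+\int_0^{x/u_1}|\kappa^h(x-u_1s)|\,|\eta(\tau-s)|\,ds.\end{aligned}$$

The affine map $(s,r)\mapsto(x-u_1s+u_2r,\,\tau-s-r)$ has determinant $u_1+u_2$ and sends the domain of integration into $\overline Q$. Changing variables in the first term and applying Cauchy–Schwarz to the second, we get

$$|z^h(x,\tau)|\le\frac{c_1}{u_1+u_2}\|f^c\|_{L^1(Q)}+\frac{\|\kappa\|}{\sqrt{u_1}}\|\eta\|_{L^2(0,\tau)}.$$

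Substituting (11) into (12) gives, in the same way,

$$|z^c(x,\tau)|\le\frac{c_2}{u_1+u_2}\|f^h\|_{L^1(Q)}+\frac{\|\kappa\|}{\sqrt{u_2}}\|\eta\|_{L^2(0,\tau)}.$$

Together with (10), this proves (3).

Now take an orthonormal basis $(e_n)$ of $\mathcal H$ contained in $D$, for instance the functions $\sqrt2\sin(k\pi x)$ in each component. Put $p_n:=S(\tau)e_n$. Fix $x\in[0,1]$, $j\in\{h,c\}$ and $\ell\ge1$. Applying (3) to $z_o=\sum_{n\le\ell}\overline{p_n^j(x)}\,e_n$ gives

$$\sum_{n\le\ell}|p_n^j(x)|^2\le L\Big(\sum_{n\le\ell}|p_n^j(x)|^2\Big)^{1/2}.$$

The sum is therefore at most $L^2$. Integrating in $x$, summing over $j$ and letting $\ell\to\infty$, we obtain $\sum_n\|S(\tau)e_n\|^2\le2L^2$. ∎

### D. Proof of Theorem 1

*Splitting.* Fix $a\in\mathbb R$, and let $\Pi$ be the Riesz projection for $\mathcal K=S(\tau)$ and $r=e^{a\tau}$. It commutes with every $S(t)$. Hence the semigroup and its generator split along $\mathcal E:=\operatorname{Ran}\Pi$ and $\mathcal F:=\operatorname{Ker}\Pi$, and we write $\mathcal B=\mathcal B_{\mathcal E}\oplus\mathcal B_{\mathcal F}$.

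The space $\mathcal E$ is finite-dimensional, so $\mathcal E\subset D$ and the semigroup on it is the matrix exponential $e^{t\mathcal B_{\mathcal E}}$. The eigenvalues of $\mathcal B_{\mathcal E}$ satisfy $|e^{\lambda\tau}|\ge e^{a\tau}$, that is, $\operatorname{Re}\lambda\ge a$.

On $\mathcal F$, the spectral radius of $S(\tau)$ is less than $e^{a\tau}$. The spectral radius formula, with $t=n\tau+s$ and $0\le s<\tau$, gives $N_0,\varepsilon>0$ such that

$$\big\|S(t)|_{\mathcal F}\big\|\le N_0e^{(a-\varepsilon)t}\qquad\forall t\ge0. \tag{13}$$

For $\operatorname{Re}\lambda\ge a$, the integral $\int_0^\infty e^{-\lambda t}S(t)|_{\mathcal F}\,dt$ therefore converges and inverts $\lambda-\mathcal B_{\mathcal F}$. It follows that

$$\sigma(\mathcal B)\cap\{\operatorname{Re}\lambda\ge a\}=\sigma(\mathcal B_{\mathcal E}), \tag{14}$$

and that $\mathcal E$ is the sum of the generalized eigenspaces of $\mathcal B$ for these eigenvalues.

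*Item 1.* The first assertion follows from (14). Given $t>0$ and $\mu\ne0$, take $a:=t^{-1}\ln|\mu|$. By (13), the spectral radius of $S(t)|_{\mathcal F}$ is less than $|\mu|$. Hence $\mu\in\sigma(S(t))$ if and only if $\mu\in\sigma(e^{t\mathcal B_{\mathcal E}})=e^{t\sigma(\mathcal B_{\mathcal E})}$. Every solution $\lambda$ of $e^{t\lambda}=\mu$ has real part $a$, so by (14) this is equivalent to $\mu\in e^{t\sigma(\mathcal B)}$. This proves the first equality in (4). The second follows because $\sigma(S(t))$ is closed.

*Item 2.* If $\sigma(\mathcal B)=\emptyset$, then $\mathcal F=\mathcal H$ for every $a$, and (13) is the claim. Otherwise, take $a:=\alpha$. All eigenvalues of $\mathcal B_{\mathcal E}$ have real part $\alpha$, and each has a single Jordan block by Lemma 1. The largest block thus has size $m$, so $\|e^{t\mathcal B_{\mathcal E}}\|$ lies between two positive multiples of $(1+t)^{m-1}e^{\alpha t}$. Now (5) follows from

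$$\|e^{t\mathcal B_{\mathcal E}}\|\le\|S(t)\|\le\|e^{t\mathcal B_{\mathcal E}}\|\,\|\Pi\|+N_0e^{\alpha t}\|I-\Pi\|.$$

*Items 3 and 4.* Splitting $z_o$ into real and imaginary parts, and using the density of $D$, we see that Property 1 is equivalent to $\sup_{t\ge0}e^{\lambda_ot}\|S(t)\|<\infty$. By item 2, this holds exactly in three cases:

- the spectrum is empty;
- $\alpha<-\lambda_o$;
- $\alpha=-\lambda_o$ and $m=1$.

This is item 3. Applying the same criterion at each positive rate gives item 4. ∎

### E. Proof of Theorem 2

The matrix $\mathsf A$ represents $\mathcal A+\lambda_o$ on $\mathcal V$. An eigenvector of $\mathsf A$ annihilated by $\mathsf C$ would give an eigenfunction $v$ of $\mathcal A$ with $\mathcal Cv=0$. Lemma 1 with zero gain excludes this, so $(\mathsf A,\mathsf C)$ is observable.

Since $\kappa\in\mathcal V$, the space $\mathcal V$ is invariant under $\mathcal B$, and $\mathsf A-\mathsf K\mathsf C$ represents $\mathcal B+\lambda_o$ on it. This proves the implication from right to left in (8).

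Conversely, let $\lambda\in\sigma(\mathcal B)$ with $\operatorname{Re}\lambda\ge-\lambda_o$. By Theorem 1, there is $v\ne0$ with $\mathcal Bv=\lambda v$, so

$$(\lambda-\mathcal A)v=-\kappa\,\mathcal Cv\in\mathcal V.$$

Apply the splitting of Appendix D to $\mathcal A$ with $a=-\lambda_o$, for which $\mathcal E=\mathcal V$. Projecting onto $\mathcal F$ gives $(\lambda-\mathcal A_{\mathcal F})(I-\Pi)v=0$. Since $\lambda-\mathcal A_{\mathcal F}$ is invertible, $v\in\mathcal V$. Hence $\lambda+\lambda_o\in\sigma(\mathsf A-\mathsf K\mathsf C)$, which proves (8).

If $\mathsf A-\mathsf K\mathsf C$ is Hurwitz, then by (8) no point of $\sigma(\mathcal B)$ has real part at least $-\lambda_o$. Item 3 of Theorem 1 gives Property 1. ∎
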